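# A Short Proof of the Stability Condition for Downlink-Uplink Scheduling of Wireless Networked Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits a wireless networked control system (WNCS) whose half-duplex controller must choose, in every slot, between receiving a measurement and sending commands. The plant is linear and unstable, the controller has a fixed deadbeat gain, the two links lose packets independently with constant probabilities $p_s,p_c\in(0,1)$, and the schedule is based on past transmission outcomes. The main theorem of Huang, Liu, Li, Vucetic and Savkin states that a stationary deterministic optimal schedule with finite average cost exists if and only if $\max\{p_s,p_c\}\rho^2(\mathbf A)<1$, where $\mathbf A$ is the plant matrix. We give a short proof that treats one-step and multi-step controllable plants together. Necessity assumes that the cost weight and the noise covariance are positive definite, while sufficiency allows them to be semidefinite. The proof charges the cost to individual disturbances. Each disturbance evolves in open loop until news of it has crossed both links, and is then removed in a bounded number of slots. This observation gives the stability threshold and also lets us show that the minimum cost is attained.

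## I. Introduction

Industrial Internet of Things applications increasingly close their feedback loops over wireless links [1]. In the resulting WNCS, measurements travel on an uplink from the sensor to the controller, and commands travel on a downlink from the controller to the actuator. Either link may lose packets, so a basic question is how much loss an unstable plant can tolerate.

Estimation and control over two lossy links that operate simultaneously were studied in [2]. A *half-duplex* (HD) controller, which serves one link at a time, was considered in [3]. There, scheduling was formulated as an average-cost Markov decision process (MDP), and a necessary and sufficient condition for a stabilizing optimal policy was given for one-step and $v$-step controllable plants [3, Theorems 1 and 3]. The stabilizability analysis was extended to several plants and frequencies in [4], using a similar state expansion and scheduling policy. We know of no other proof of the condition.

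The proof in [3] is organized by time slots. The $v$-step state covariance is obtained from a three-case analysis of overlapping estimation errors. For $v=1$, sufficiency is proved by cutting time into control cycles, passing to an ergodic ratio and estimating a triple series. For $v>1$, a second policy with idle slots is introduced. Necessity is obtained from [2] or by comparison with virtual systems. These arguments exhibit a stabilizing policy, but they do not show that the infimum of the cost is attained, which is not automatic on an infinite state space.

In this paper, we organize the proof by disturbances. This brings the following contributions.

- We compute the response of the loop to a single disturbance. One short induction, valid for every $v\ge1$, replaces the covariance case analysis.
- We obtain the threshold from two estimates of the time for which a disturbance stays uncontrolled. Under any policy, this time includes a wait for the worse link. Under the persistent policy of [3], it is at most a sum of three geometric variables. No ergodic theorem, idle slots or comparison system is needed.
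- We prove that a stationary deterministic policy attains the minimum cost, so that the theorem is established in full.

The model, the MDP state and the persistent policy are taken from [3]. Describing a linear loop by its disturbance responses is classical, and it underlies system level synthesis [5]. The delay with which information crosses a network of erasure links was used for stability analysis in [6]. Our final step is the vanishing-discount method of [7], [8], and bounding its relative values by a first-passage cost is an idea of [7]. We write that step out completely. Beyond elementary probability and analysis, we use only Gelfand's spectral radius formula and, to turn one upper limit into a limit, the Hardy–Littlewood Tauberian theorem.

Section II describes the system, and Section III splits its cost among the disturbances. Section IV presents the theorem, and Section V concludes. The longer proofs are in the appendices.

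*Notations:* We write $\rho(\cdot)$ for the spectral radius, $\lambda_{\min}(\cdot)$ for the smallest eigenvalue, $\|\cdot\|$ for the Frobenius norm and $\mathbb 1(\cdot)$ for the indicator of an event.

## II. System Model

We use the static-channel model of [3].

### A. Dynamic Plant

The plant obeys

$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf u_k+\mathbf w_k, \tag{1}$$

where $\rho(\mathbf A)>1$ and the $\mathbf w_k$ are independent zero-mean Gaussian vectors with covariance $\mathbf R$. Slot $k$ costs $\mathbf x_k^\top\mathbf Q\mathbf x_k$. Both $\mathbf Q$ and $\mathbf R$ are symmetric positive semidefinite.

### B. HD Operation and Wireless Channel

In slot $k$, the controller schedules the uplink ($a_k=1$) or the downlink ($a_k=2$). Given the past and the action, the packet is lost with probability $p_s$ or $p_c$, respectively, where $p_s,p_c\in(0,1)$. Put

$$p\triangleq\max\{p_s,p_c\},\qquad q\triangleq\min\{p_s,p_c\}.$$

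The *outcome* $o_k$ is $\mathsf U$ for an uplink success, $\mathsf D$ for a downlink success and $\mathsf F$ for a failure. We call the sequence of outcomes the *record*.

### C. Estimation and $v$-Step Predictive Control

The controller's estimate follows

$$\hat{\mathbf x}_{k+1}=\begin{cases}\mathbf A\mathbf x_k+\mathbf B\mathbf u_k,&o_k=\mathsf U,\\ \mathbf A\hat{\mathbf x}_k+\mathbf B\mathbf u_k,&\text{otherwise.}\end{cases} \tag{2}$$

The gain $\mathbf K$ is fixed, and $\mathbf\Phi\triangleq\mathbf A+\mathbf B\mathbf K$ satisfies $\mathbf\Phi^v=\mathbf 0$ for a given $v\ge1$. The one-step controllable case is $v=1$.

The actuator stores $v$ commands. If $o_k=\mathsf D$, its buffer is reloaded with

$$[\mathbf K\hat{\mathbf x}_k,\ \mathbf K\mathbf\Phi\hat{\mathbf x}_k,\ \dots,\ \mathbf K\mathbf\Phi^{v-1}\hat{\mathbf x}_k]. \tag{3}$$

Otherwise, the buffer drops its first entry and appends a zero. The input $\mathbf u_k$ is the first entry of the updated buffer.

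As in [3], we count costs after the start-up phase. Precisely, the loop starts in a slot $j_0<0$ with arbitrary state, estimate and buffer. The outcomes of the negative slots form a fixed *start-up record*, which contains a $\mathsf U$ with at least $v$ outcomes $\mathsf D$ after it.

## III. Analysis of the Downlink-Uplink Scheduling

### A. Response to a Single Disturbance

For $j>j_0$, *disturbance $j$* is the vector $\mathbf w_{j-1}$, which first appears in $\mathbf x_j$. For any slot $j\ge j_0$, find the first $\mathsf U$ in slot $j$ or later, and let $r_j$ be the slot of the first $\mathsf D$ after it. Set $r_j=\infty$ if there is no such slot. We call $r_j$ the *release time*, since it is the slot in which news of disturbance $j$ reaches the actuator. It is nondecreasing in $j$.

**Proposition 1.** For every record and every $k\ge0$,

$$\mathbf x_k=\sum_{j_0<j\le k}\mathbf H_{j,k}\mathbf w_{j-1},\qquad 
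\mathbf H_{j,k}\triangleq\begin{cases}\mathbf A^{k-j},&k\le r_j,\\ \mathbf\Phi^{k-r_j}\mathbf A^{r_j-j},&k>r_j.\end{cases} \tag{4}$$

In particular, $\mathbf H_{j,k}=\mathbf 0$ for $k\ge r_j+v$.

*Proof.* See Appendix A. ∎

### B. Problem Formulation

A *policy* $\pi$ chooses each $a_k$, $k\ge0$, possibly at random, from the earlier actions and outcomes. As in the MDP of [3], it does not use the measured values, so the record is independent of the disturbances. Hence (4) gives

$$\mathbb E[\mathbf x_k^\top\mathbf Q\mathbf x_k\mid\text{record}]=\sum_{j_0<j\le k}\ell_{j,k},\qquad \ell_{j,k}\triangleq\|\mathbf Q^{1/2}\mathbf H_{j,k}\mathbf R^{1/2}\|^2. \tag{5}$$

The goal is to minimize

$$J\triangleq\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E[\mathbf x_k^\top\mathbf Q\mathbf x_k]. \tag{6}$$

A policy *stabilizes* the plant if $J<\infty$. The cost is written as a limit in [3]. We use the upper limit so that every policy can be compared, and we show that the limit exists for the optimal one.

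## IV. Optimal Transmission-Scheduling Policy

### A. MDP Formulation

Fix $k\ge0$. Let $t^0=k$, and let $t^1>\dots>t^v$ be the last $v$ slots before $k$ with outcome $\mathsf D$. Let $\sigma^i$ be the last slot before $t^i$ with outcome $\mathsf U$. The MDP of [3] has the actions $\{1,2\}$ and the following components.

1) *State.* The state is $\mathbf s_k=(\tau^0,\dots,\tau^{v-1};\phi^0,\dots,\phi^{v-1})$, where

$$\tau^i\triangleq t^i-\sigma^i,\qquad \phi^i\triangleq t^i-\sigma^{i+1}. \tag{7}$$

The state space $\mathbb S$ is the countable set of tuples that some record produces.

2) *Transitions.* Outcome $\mathsf F$ increases $\tau^0$ and $\phi^0$ by one. Outcome $\mathsf U$ sets $\tau^0=1$ and increases $\phi^0$ by one. Neither changes the other entries. Outcome $\mathsf D$ leads to $(\tau^0+1,\tau^0,\dots,\tau^{v-2};\ \tau^0+1,\phi^0,\dots,\phi^{v-2})$, which is $(\tau^0+1;\tau^0+1)$ when $v=1$. Each transition law $P(\cdot\mid\mathbf s,a)$ is thus supported on at most two states.

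3) *Cost.* The definition of the release time gives

- $r_j\ge k$ if $j>\sigma^1$;
- $r_j=t^i$ if $\sigma^{i+1}<j\le\sigma^i$ and $1\le i<v$;
- $r_j\le t^v\le k-v$, and hence $\ell_{j,k}=0$, if $j\le\sigma^v$.

By (7), $\mathbf s_k$ determines the positions of $\sigma^1,t^1,\dots,t^{v-1},\sigma^v$ relative to $k$. The sum in (5) is therefore a function $c(\mathbf s_k)\ge0$ of the state alone.

We write $J(\pi,\mathbf s)$ for the cost (6) of $\pi$ when $\mathbf s_0=\mathbf s$. A policy is *stationary and deterministic* if $a_k$ is a fixed function of $\mathbf s_k$.

### B. Existence of the Optimal Scheduling Policy

The following statement contains Theorems 1 and 3 of [3].

**Theorem 1.** Consider the system of Section II, with any $v\ge1$, and the policies of Section III-B.

(i) If

$$\max\{p_s,p_c\}<\frac1{\rho^2(\mathbf A)}, \tag{8}$$

then there are a stationary deterministic policy $\pi^*$ and a constant $g<\infty$ such that $J(\pi^*,\mathbf s)=g\le J(\pi,\mathbf s)$ for every policy $\pi$ and every $\mathbf s\in\mathbb S$. Under $\pi^*$, the upper limit in (6) is a limit.

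(ii) If (8) fails and $\mathbf Q,\mathbf R$ are positive definite, then $\mathbb E[\mathbf x_k^\top\mathbf Q\mathbf x_k]\to\infty$ under every policy.

Thus, for positive definite $\mathbf Q$ and $\mathbf R$, a stabilizing stationary deterministic optimal policy exists if and only if (8) holds.

*Proof.* For (ii), consider a link with loss probability $p$. Whatever the past and the action, this link delivers nothing in a given slot with probability at least $p$. So, for $0\le j\le k$, it delivers nothing in slots $j,\dots,k-1$ with probability at least $p^{k-j}$. In that event $r_j\ge k$ and $\mathbf H_{j,k}=\mathbf A^{k-j}$. By (5) and $\|\mathbf A^i\|\ge\rho^i(\mathbf A)$,

$$\mathbb E[c(\mathbf s_k)]\ge\lambda_{\min}(\mathbf Q)\,\lambda_{\min}(\mathbf R)\sum_{i=0}^{k}p^i\rho^{2i}(\mathbf A). \tag{9}$$

The right side tends to infinity when (8) fails.

For (i), we start from the persistent policy of [3],

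$$\pi'(\mathbf s)=\begin{cases}1,&\tau^0=\phi^0,\\2,&\text{otherwise.}\end{cases} \tag{10}$$

The equality $\tau^0=\phi^0$ holds exactly when the latest success was on the downlink. So $\pi'$ serves one link until it succeeds and then switches to the other. Appendix B shows that $\pi'$ stabilizes the plant and uses it to obtain $\pi^*$. ∎

**Remark 1.** Part (ii) needs some nondegeneracy, since every policy has zero cost if $\mathbf Q=\mathbf 0$ or $\mathbf R=\mathbf 0$. Although [3] introduces $\mathbf Q$ as semidefinite, it takes both matrices to be positive definite in the proof of its Lemma 1.

**Remark 2.** Existence theorems for costs with finite sublevel sets, such as that of [9], do not apply directly when $v>1$. Indeed, if $k-t^1\ge v$, then $c(\mathbf s_k)$ does not depend on $\phi^1$, which can be arbitrarily large. Appendix B uses instead the fact that old disturbances only add nonnegative terms to (5).

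## V. Conclusions

We have proved the stability theorem of [3] for static channels and deadbeat gains by following each disturbance up to its release time. A lower bound on this time gives necessity for positive definite $\mathbf Q$ and $\mathbf R$, and an upper bound under the persistent policy gives stability. Separating old disturbances from new ones then yields an optimal stationary deterministic policy. The argument is the same for every $v$. Markov fading channels and gains that are not deadbeat are left for future work.

## Appendix A: Proof of Proposition 1

For a fixed record the loop is linear. We may therefore treat the start-up values and each disturbance separately, and add the responses.

Suppose that $\mathbf w_k=\mathbf 0$ for all $k\ge j$, and let $\sigma\ge j$ be the first slot with outcome $\mathsf U$. By (1) and (2), $\hat{\mathbf x}_k=\mathbf x_k$ for all $k>\sigma$. Hence, in slot $k=r_j$, the buffer is

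$$[\mathbf K\mathbf x_k,\ \mathbf K\mathbf\Phi\mathbf x_k,\ \dots,\ \mathbf K\mathbf\Phi^{v-1}\mathbf x_k]. \tag{11}$$

If the buffer has this form in a slot $k\ge r_j$, then $\mathbf x_{k+1}=\mathbf\Phi\mathbf x_k$, and the buffer has the same form in slot $k+1$. After a reload, this holds because the estimate is exact. After a shift, it holds because the appended zero equals $\mathbf K\mathbf\Phi^v\mathbf x_k$. By induction,

$$\mathbf x_k=\mathbf\Phi^{k-r_j}\mathbf x_{r_j},\qquad k\ge r_j. \tag{12}$$

Since $r_{j_0}\le-v$, (12) shows that the response to the start-up values is zero for $k\ge0$.

Now consider the response to disturbance $j$ alone, so that $\mathbf x_j=\mathbf w_{j-1}$. The estimate and the buffer are zero through slot $\sigma$, because all measurements received before $\sigma$ are zero. No reload occurs after $\sigma$ and before $r_j$. Thus $\mathbf u_k=\mathbf 0$ for $k<r_j$, and $\mathbf x_k=\mathbf A^{k-j}\mathbf w_{j-1}$ for $j\le k\le r_j$. This also covers $r_j=\infty$. Together with (12), it proves (4). ∎

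## Appendix B: Proof of Theorem 1(i)

Assume (8). For each $\mathbf s\in\mathbb S$, fix a start-up record with $\mathbf s_0=\mathbf s$.

### A. Stability

Let $L_j\triangleq\sum_{k\ge j}\ell_{j,k}$ be the total cost of disturbance $j$. Choose $\beta$ with $1<\rho^2(\mathbf A)<\beta<1/p$. Gelfand's formula $\|\mathbf A^i\|^{1/i}\to\rho(\mathbf A)$ gives $\|\mathbf A^i\|^2=O(\beta^i)$. By (4), the terms of $L_j$ with $k\le r_j$ are $O(\beta^{k-j})$. At most $v-1$ further terms are nonzero, and each is $O(\beta^{r_j-j})$. Hence

$$L_j\le C_0\,\beta^{r_j-j} \tag{13}$$

for a constant $C_0$ that depends neither on $j$ nor on the record.

Under $\pi'$, disturbance $j\ge0$ waits for at most three runs of attempts: the rest of a downlink run, an uplink run and a downlink run. Given the outcomes before slot $j$, the lengths of these runs are independent geometric variables. A run of length $G$ on a link with loss probability $z\le p$ has $1\le\mathbb E[\beta^G]=(1-z)\beta/(1-z\beta)\le\beta/(1-p\beta)$. Therefore

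$$\mathbb E^{\pi'}[L_j\mid o_0,\dots,o_{j-1}]\le C\triangleq C_0\Big(\frac{\beta}{1-p\beta}\Big)^3,\qquad j\ge0. \tag{14}$$

The finitely many disturbances $j<0$ have $r_j\le r_0$, so (13) gives $\mathbb E^{\pi'}[L_j]\le C\beta^{-j}$ for them. Thus $b(\mathbf s)\triangleq\sum_{j_0<j<0}\mathbb E^{\pi'}[L_j]$ is finite. By (5),

$$\sum_{k=0}^{N-1}\mathbb E^{\pi'}[c(\mathbf s_k)]\le\sum_{j_0<j<N}\mathbb E^{\pi'}[L_j]\le b(\mathbf s)+NC,$$

and so $J(\pi',\mathbf s)\le C$. Together with (9), this already proves the stabilizability threshold. The rest of the appendix shows that the minimum cost is attained.

### B. Dependence on the Initial State

For $\alpha\in(0,1)$ and $t\ge0$, define

$$V_\alpha(\mathbf s)\triangleq\inf_\pi\mathbb E^\pi\Big[\sum_{k\ge0}\alpha^kc(\mathbf s_k)\Big],\qquad 
Y_t\triangleq\sum_{j\ge t}\sum_{k\ge j}\alpha^{k-t}\ell_{j,k},\qquad 
W_\alpha\triangleq\inf_\pi\mathbb E^\pi[Y_0].$$

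Here $Y_t$ is the discounted cost of the disturbances from slot $t$ on. It has two properties.

- It is a function of $(o_t,o_{t+1},\dots)$, and the function is the same for every $t$. In particular, $W_\alpha$ does not depend on $\mathbf s$.
- It has the same value for $o_t=\mathsf D$ as for $o_t=\mathsf F$, because a downlink success in slot $t$ releases no disturbance $j\ge t$.

Also, $Y_0\le\sum_{j\ge0}\alpha^jL_j$, so (14) gives $(1-\alpha)W_\alpha\le C$.

**Lemma 1.** Under (8), for every $\mathbf s\in\mathbb S$ there is a finite $M(\mathbf s)$ such that

$$0\le V_\alpha(\mathbf s)-W_\alpha\le M(\mathbf s)\qquad\text{for all }\alpha\in(0,1).$$

*Proof.* The lower bound follows by dropping the disturbances $j<0$ from (5).

For the upper bound, take a policy with $\mathbb E[Y_0]\le W_\alpha+1$. Its continuation after slot $0$ is again a policy, and $Y_0\ge\alpha Y_1$. Hence

$$Z\triangleq\mathbb E[Y_0\mid a_0,o_0]-\alpha W_\alpha\ge0,\qquad \mathbb E[Z]\le(1-\alpha)W_\alpha+1\le C+1.$$

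Slot $0$ fails with probability at least $q$. So $Z\le(C+1)/q$ for some pair $(a_0,\mathsf F)$ of positive probability. Let $\mu$ be the continuation of the policy after this pair. By the two properties above, running $\mu$ from slot $t+1$ after a slot $t$ with outcome $\mathsf F$ or $\mathsf D$ gives

$$\mathbb E[Y_t\mid o_0,\dots,o_t]\le W_\alpha+(C+1)/q. \tag{15}$$

Starting from $\mathbf s$, follow $\pi'$ through the first slot $T\ge1$ with $(o_{T-1},o_T)=(\mathsf U,\mathsf D)$, and then follow $\mu$. Under $\pi'$, successes in three consecutive slots always contain this pattern. Considering disjoint blocks of three slots, we get $\mathbb P[T\ge3i]\le(1-(1-p)^3)^i$, and thus $\sum_{j\ge0}\mathbb P[T\ge j]\le3/(1-p)^3$.

Every disturbance $j<T$ is released by slot $T$, so its total cost $L_j$ is the same as if $\pi'$ were used forever. The event $\{T\ge j\}$ is determined by the outcomes before slot $j$. Hence (14) gives

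$$\mathbb E\Big[\sum_{j_0<j<T}L_j\Big]\le b(\mathbf s)+\sum_{j\ge0}\mathbb E^{\pi'}[\mathbb 1(T\ge j)L_j]\le b(\mathbf s)+\frac{3C}{(1-p)^3}. \tag{16}$$

The discounted cost of the combined policy is at most $\sum_{j_0<j<T}L_j+Y_T$. Adding (16) to (15) at $t=T$ proves the lemma, with $M(\mathbf s)=b(\mathbf s)+3C/(1-p)^3+(C+1)/q$. ∎

### C. Optimality

We now let $\alpha\uparrow1$, following [7], [8]. Conditioning any policy on its first slot gives

$$V_\alpha(\mathbf s)\ge c(\mathbf s)+\alpha\min_{a\in\{1,2\}}\sum_{\mathbf s'}P(\mathbf s'\mid\mathbf s,a)V_\alpha(\mathbf s'). \tag{17}$$

Put $g\triangleq\liminf_{\alpha\uparrow1}(1-\alpha)W_\alpha\le C$, and take a sequence $\alpha\uparrow1$ along which this lower limit is approached. Since $\mathbb S$ is countable, Lemma 1 and a diagonal argument give a subsequence along which $V_\alpha-W_\alpha$ converges pointwise to a finite function $h\ge0$. Subtract $\alpha W_\alpha$ from both sides of (17). Each sum has at most two terms, so we may pass to the limit and obtain

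$$g+h(\mathbf s)\ge c(\mathbf s)+\min_{a\in\{1,2\}}\sum_{\mathbf s'}P(\mathbf s'\mid\mathbf s,a)h(\mathbf s'). \tag{18}$$

Let $\pi^*(\mathbf s)$ be a minimizing action in (18). Iterating (18) and using $h\ge0$ gives $\sum_{k=0}^{N-1}\mathbb E^{\pi^*}[c(\mathbf s_k)]\le Ng+h(\mathbf s)$. Thus $J(\pi^*,\mathbf s)\le g$.

Conversely, let $\pi$ be any policy. Write $c_k=\mathbb E^\pi[c(\mathbf s_k)]$ and $\bar c_N=\frac1N\sum_{k=0}^{N-1}c_k$. Then

$$(1-\alpha)W_\alpha\le(1-\alpha)\sum_{k\ge0}\alpha^kc_k=\sum_{N\ge1}(1-\alpha)^2N\alpha^{N-1}\,\bar c_N. \tag{19}$$

The weights on the right sum to one, and each tends to zero as $\alpha\uparrow1$. The upper limit of the right side is therefore at most $\limsup_N\bar c_N=J(\pi,\mathbf s)$. Hence $g\le J(\pi,\mathbf s)$, and $\pi^*$ is optimal with cost $g$.

Finally, for $\pi=\pi^*$, these bounds show that the middle term of (19) converges to $g$. The Hardy–Littlewood theorem states that if $c_k\ge0$ and $(1-\alpha)\sum_k\alpha^kc_k\to g<\infty$ as $\alpha\uparrow1$, then $\bar c_N\to g$ (see, e.g., [10]). So the upper limit in (6) is a limit under $\pi^*$. ∎
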